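# The Price of Discarding Importance Weights: Reward Noise, Baseline Shifts, and Minimax Rates for Off-Policy Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization with a grouped-mean baseline lets policy gradient run off-policy without importance weights, and a constant shift of the baseline makes it pessimistic. We ask how much is lost by discarding the weights. Among learners that evaluate policies only on logged trajectories, we compare those that see the behavior probabilities with those that do not. For finite realizable classes, single-policy coverage, and a small KL coefficient $\beta$, we determine both minimax regrets up to universal constants. With exact rewards they coincide, and with noisy rewards they separate. Let $\varepsilon$ be the coverage coefficient times $\log|\Pi|$, divided by the number of rollouts. For unit reward scale, unit noise, and bounded group size, the minimax regret is of order $\min\{1,\sqrt\varepsilon/\beta\}$ without weights and $\min\{\sqrt\varepsilon,\varepsilon/\beta\}$ with them. Asymmetric REINFORCE attains the first rate, with no closure assumption on the policy class. The second is attained by putting a clipped importance weight on the baseline shift and leaving the reward unweighted. This update is both consistent and pessimistic.

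## 1 Introduction

Language models are often post-trained on rollouts from an older or different policy. Several successful objectives for this setting use no importance weights (Tang et al., 2025; Arnal et al., 2025; Sakhi et al., 2026).

Cao, Yuan and Xie (2026) explain why such objectives can work. With KL regularization and a grouped-mean baseline, the update is *consistent*, meaning that the optimal policy is stationary. Lowering the baseline by a constant, as asymmetric REINFORCE (AsymRE) does, gives up exact consistency in exchange for pessimism. They prove an $n^{-1/2}$ regret bound under single-policy coverage, assuming exact rewards and a class closed under geometric mixtures.

These results show that one can learn without the weights. **But can a weight-free update, with the best possible baseline, learn as fast as one that uses the behavior probabilities? If not, where in the update should those probabilities go?**

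Existing lower bounds do not answer this. Huang et al. (2025) show that one particular objective, DPO with an SFT term, fails on nonconvex classes, which leaves other objectives open. Zhao et al. (2026) give the learner the behavior policy, so their bound does not measure its value. We need a bound that holds for every baseline, normalization, and loss at once. Appendix B discusses further work.

**Contributions.**

*(1) The value of importance weights.* We determine the minimax regret with and without behavior probabilities (Theorem 1). The weights multiply the term caused by reward noise by $\sqrt\varepsilon$ and leave the other terms unchanged.

*(2) The reach of a constant shift.* AsymRE competes with the optimal policy without any closure assumption. With exact rewards, every sufficiently small positive shift gives a $1/n$ rate (Theorem 3). With substantial noise its rate is slower, and no weight-free learner can improve on it (Theorem 4).

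*(3) A consistent and pessimistic update.* The only consistent shifts are those proportional to the importance weight (Proposition 5). Clipping such a shift gives a minimax-optimal update (Theorems 6 and 7).

The table shows the rates for unit reward scale and bounded group size.

| Minimax regret | Exact rewards | Unit noise |
|---|---|---|
| Without weights | $\varepsilon$ | $\min\{1,\sqrt\varepsilon/\beta\}$ |
| With weights | $\varepsilon$ | $\min\{\sqrt\varepsilon,\varepsilon/\beta\}$ |

## 2 Preliminaries

### 2.1 KL-Regularized RL with Noisy Rewards

**Model.** We work in the autoregressive setting. A prompt $x$ is drawn from $\rho$, and a trajectory $\tau$ is a sequence of $H$ tokens from a finite alphabet. We write $\pi(\tau)$ for its probability given $x$, suppressing the prompt. All policies are supported on $\pi_{\rm ref}$, and sums over $\tau$ run over that support.

The objective $J_\beta(\pi)=\mathbb E_\pi[R^*(\tau)-\beta\log(\pi(\tau)/\pi_{\rm ref}(\tau))]$ is maximized by $\pi^*\propto\pi_{\rm ref}e^{R^*/\beta}$. Let $g_\pi=\log(\pi/\pi^*)$, and let $V^*$ be the optimal soft value. Then

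$$R^*-\beta\log\frac{\pi}{\pi_{\rm ref}}=V^*(x)-\beta g_\pi,\qquad \mathrm{Reg}(\pi):=J_\beta(\pi^*)-J_\beta(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi^*).\tag{1}$$

**Data.** There are $n$ independent prompts $x_i$, each with $m\ge2$ independent rollouts $\tau_{ij}$ from a behavior policy $\mu$. We observe $Y_{ij}=R^*(\tau_{ij})+\xi_{ij}$. Given the prompts and rollouts, the $\xi_{ij}$ are independent and satisfy $\mathbb Ee^{t\xi_{ij}}\le e^{t^2\sigma^2/2}$ for all real $t$. Exact verifiers have $\sigma=0$, while human ratings and sampled judges have $\sigma>0$. We put $N=nm$ and write $\hat{\mathbb E}$ for the average over all rollouts.

**Assumption 1.** The class $\Pi$ contains $\pi^*$, and $\log|\Pi|\le d$ for an integer $d\ge1$. For some $B\ge\max\{\beta,\sigma\}$, every $\pi\in\Pi$ satisfies $|\beta\log(\pi(\tau)/\pi_{\rm ref}(\tau))|\le B$.

This assumption holds throughout. It implies $|g_\pi|\le2B/\beta$ and $\mathrm{Reg}(\pi)\le2B$.

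**Coverage.** For $C\ge2$, define the *uncovered mass* by

$$u_\pi(x)=\sum_\tau(\pi(\tau)-C\mu(\tau))_+,\qquad U=\mathbb E_x\,u_{\pi^*}(x).$$

Single-policy coverage means $\pi^*\le C\mu$, that is, $U=0$. Our upper bounds allow $U>0$. They therefore also apply under $\chi^2$ coverage, because $(w-C)_+\le w^2/(4C)$ gives $U\le(1+\mathbb E_x\chi^2(\pi^*\|\mu))/(4C)$.

All rates are expressed through

$$\varepsilon=\frac{Cd}{nm},\qquad \nu=\min\Big\{1,\frac{\sigma\sqrt\varepsilon}{\beta}\Big\}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.2 Off-Policy Learners

Let $A_\pi^{ij}$ be $Y_{ij}-\beta\log(\pi(\tau_{ij})/\pi_{\rm ref}(\tau_{ij}))$ minus its mean over $j$. The update with baseline shift $\delta_\pi(\tau)$ is

$$-\hat{\mathbb E}\big[(A_\pi+\delta_\pi(\tau))\,\nabla\log\pi(\tau)\big].\tag{2}$$

A zero shift gives group-relative policy gradient (GRPG), and a constant shift $\delta>0$ gives AsymRE. Let $\mathcal E_D(\pi)=\hat{\mathbb E}[A_\pi^2]$. The AsymRE update is $1/(2\beta)$ times the gradient of

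$$\mathcal E_D(\pi)-2\beta\delta\,\hat{\mathbb E}[\log\pi(\tau)].\tag{3}$$

As in Cao et al., the upper bounds concern global optimizers.

These methods evaluate policies only on logged trajectories. The following definition keeps that restriction and allows unlimited computation.

**Definition.** Index the class as $\Pi=(\pi_\theta)_{\theta\in\Theta}$. A *weight-free learner* receives $\Theta$, the parameters $(\beta,B,\sigma,C,d)$, the data, and the numbers $\pi_{\rm ref}(\tau_{ij})$ and $\pi_\theta(\tau_{ij})$ for all $i,j,\theta$. It outputs an index in $\Theta$, possibly at random. A *weighted learner* also receives the numbers $\mu(\tau_{ij})$.

## 3 Two Minimax Rates for Off-Policy Policy Gradient

Let $\mathfrak M_{\rm free}$ and $\mathfrak M_{\rm wt}$ be the smallest worst-case expected regrets of weight-free and weighted learners. The worst case ranges over all instances, including the class and the alphabet, that satisfy Assumption 1 and $\pi^*\le C\mu$. We consider the regime

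$$d\le n,\qquad\varepsilon\le1,\qquad B/\beta\ge\max\{2,\log(1/\varepsilon)\}.\tag{4}$$

The last condition singles out the case where pessimism matters. Every $\pi\in\Pi$ satisfies $\pi\le Ce^{2B/\beta}\mu$, so for bounded $B/\beta$, single-policy coverage already implies all-policy coverage.

**Theorem 1.** *In regime (4),*

$$\mathfrak M_{\rm free}\asymp B\Big(\frac dn+\varepsilon+\nu\Big),\qquad \mathfrak M_{\rm wt}\asymp B\Big(\frac dn+\varepsilon+\nu\sqrt\varepsilon\Big).$$

The proof, in Appendix D, combines the next two sections with a bound that holds even without noise.

**Proposition 2.** *In regime (4), $\mathfrak M_{\rm wt}\gtrsim B(d/n+\varepsilon)$.*

**The size of the gap.** Take $B=\sigma=1$ and $m=2$. Within regime (4), the number of rollouts needed for a small regret $\alpha$ is of order

$$\frac{Cd}{\beta^2\alpha^2}\ \text{ without weights},\qquad \frac{Cd}{\alpha\max\{\alpha,\beta\}}\ \text{ with weights}.$$

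For $\beta=\alpha$, these scale as $\alpha^{-4}$ and $\alpha^{-2}$.

**Group size.** Coverage is paid for by the number of rollouts, and only the term $d/n$ requires new prompts. With exact rewards, enlarging the groups is as useful as adding prompts until $m$ reaches order $C$.

**Horizon.** The coefficient $C$ can be exponential in $H$. Theorem 1 shows that, under this notion of coverage, discarding the weights does not reduce that cost.

## 4 The Weight-Free Route: Constant Baseline Shift

### 4.1 Finite Sample Analysis

We analyze AsymRE together with a bounded variant. For an odd function $\psi$, define

$$\Lambda(\pi,\pi')=\frac{\mathcal E_D(\pi)-\mathcal E_D(\pi')}{2\beta\delta}-\hat{\mathbb E}\,\psi\Big(\log\frac{\pi(\tau)}{\pi'(\tau)}\Big),\qquad \hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\Lambda(\pi,\pi').$$

For $\psi(y)=y$, this is exactly minimization of (3). We call the choice $\psi(y)=2\tanh(y/2)$ *pairwise AsymRE*. Bounded pairwise likelihood comparisons of this kind come from $\rho$-estimation (Baraud et al., 2017). Both learners are weight-free.

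**Theorem 3.** *For every $\delta>0$ and $C\ge2$,*

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim B\Big(\frac dn+\frac{C\delta}{\beta}+\frac{\sigma^2d}{\beta\delta N}+K(\varepsilon+U)\Big),$$

*where $K=B/\beta$ for AsymRE and $K=1$ for pairwise AsymRE.*

*Proof sketch.* A small variance loss makes $g_\pi$ nearly constant under $\mu$. By coverage, the mean of $\psi(g_\pi)$ under $\mu$ is then close to its mean under $\pi^*$. The likelihood term therefore acts as if the rollouts were demonstrations from $\pi^*$. No minimax theorem is used, so no closure is needed. See Appendix E.1.

**Remark (exact rewards).** Suppose $\sigma=0$ and $U=0$. For every $0<\delta\le Bd/N$, AsymRE has expected regret $O(Bd/n+B^2\varepsilon/\beta)$, without knowing $C$. This supports the experimental finding of Cao et al. that very small shifts suffice. It also removes their closure assumption, a problem they leave open, for finite autoregressive classes and the comparator $\pi^*$. Their Theorem 5 additionally covers other comparators and general deterministic MDPs.

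**Remark (noisy rewards).** Suppose $U=0$ and $\sigma\ge B\sqrt\varepsilon$. With $\delta=\sigma\sqrt\varepsilon/C$, plain AsymRE has expected regret $O(B(d/n+\nu))$. In regime (4) it is therefore minimax optimal among weight-free learners.

### 4.2 A Lower Bound for Every Weight-Free Learner

**Theorem 4.** *In regime (4), $\mathfrak M_{\rm free}\ge B\nu/256$. The bound holds with $H=2$, even if the learner also sees the full next-token distributions of $\pi_{\rm ref}$ and of every $\pi_\theta$ at all logged prefixes.*

*Proof sketch.* Prefixes come in two types, and $\mu$ logs both equally often. At a given prompt, each of two candidate policies takes a risky token with probability $p$, each after a different type of prefix. Under the candidates, one type is common and the other is negligible. The candidate that takes the risk after the common type has regret of order $Bp$.

An importance weight would reveal which type is common. Without weights, the main evidence is a reward difference of order $\beta p$, which the noise hides when $p\asymp\nu$. See Appendix E.2.

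**Remark (scope).** Up to a constant, the bound also holds for learners that output arithmetic mixtures of the $\pi_\theta$. It thus covers gradient methods on that smooth family. It does not cover learners that generate fresh rollouts or form normalized geometric mixtures. The hard instance has $\mu\ne\pi_{\rm ref}$, as it must, since otherwise the KL term reveals the weights.

## 5 Importance Weights in the Baseline

A constant shift pulls the policy toward $\mu$ even at $\pi^*$. This bias is the term $C\delta/\beta$ in Theorem 3, and noise prevents $\delta$ from being small. The prefix argument behind Proposition 1 of Cao et al. identifies the shifts that have no such bias.

Write $w_\pi=\pi(\tau)/\mu(\tau)$. Call (2) *consistent* if its expectation vanishes at $\pi^*$ under the tabular softmax parameterization.

**Proposition 5.** *The update (2) is consistent if and only if $\mu(\tau)\delta_{\pi^*}(\tau)=c(x)\pi^*(\tau)$ for some function $c$, all $x$ in the support of $\rho$, and all $\tau$.*

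The obvious choice is $\delta_\pi=\delta w_\pi$. When $\mu$ has full support, however, this contributes zero in expectation at every policy, so it is not pessimistic. We use the *weighted shift*

$$\delta_\pi(\tau)=\delta\,w_\pi(\tau)\,\mathbf 1\{w_\pi(\tau)\le C\}.$$

It is consistent whenever $\pi^*\le C\mu$. Away from the kinks at $w_\pi=C$, its update is $1/(2\beta)$ times the gradient of

$$\mathcal E_D(\pi)-2\beta\delta\,\hat{\mathbb E}\min\{w_\pi,C\}.\tag{5}$$

Since $\mathbb E_\mu\min\{w_\pi,C\}=1-u_\pi$, the second term penalizes exactly the uncovered mass. This identity is known from counterfactual learning (Bottou et al., 2013; Sachdeva et al., 2020). The point here is that the variance loss controls all the remaining error.

**Finite Sample Analysis.**

**Theorem 6.** *Suppose $\varepsilon\le1$. Let $\hat\pi$ minimize (5) over $\Pi$, with*

$$\delta=\frac{\sigma+\beta}{2C}\max\Big\{1,\frac{\sigma\sqrt\varepsilon}{\beta}\Big\}.$$

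*Then*

$$\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim B\Big(\frac dn+\varepsilon+\nu\sqrt\varepsilon+U\Big).$$

*Proof sketch.* A squared distance between $\pi$ and $\pi^*$ is bounded by a truncated variance under $\mu$ plus the uncovered masses. The two terms of (5) control these quantities. The variance of $\min\{w_\pi,C\}-\min\{w_{\pi^*},C\}$ is at most $4C$ times the same distance. The sampling error of the weights therefore shrinks near $\pi^*$ and can be absorbed. See Appendix F.2.

**Theorem 7.** *In regime (4), $\mathfrak M_{\rm wt}\gtrsim B\nu\sqrt\varepsilon$, even if the learner is given all of $\mu$.*

*Proof sketch.* With weights, the learner can estimate the masses of two types of trajectory, but only to accuracy $\sqrt\varepsilon$. An imbalance of that size hides uncovered mass of order $\nu\sqrt\varepsilon$. See Appendix F.3.

**Remark (earlier rates).** For unit scale and noise, Zhao et al. (2026) prove a sample complexity lower bound of order $Cd\min\{1/(\beta\alpha),1/\alpha^2\}$, with one response per prompt. Their fast upper bound uses a different coverage coefficient, which can be much larger than $C$. For $2\le m\le C$, Theorem 6 attains the order of their lower bound with $C$ itself.

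## 6 Conclusion

For learners restricted to logged trajectories, the value of importance weights depends on reward noise. With exact rewards they do not improve the minimax rate. With noisy rewards they improve the noise term by a factor $\sqrt\varepsilon$, and using them only in the baseline shift obtains the whole gain. The results concern finite realizable classes and global optimizers. We have not addressed convergence of gradient descent or a data-driven choice of the clipping level.

## References

- C. Arnal, G. Narozniak, V. Cabannes, Y. Tang, J. Kempe, R. Munos. Asymmetric REINFORCE for off-policy reinforcement learning. NeurIPS, 2025.
- Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 2017.
- L. Bottou et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.
- H. Cao, Y. Yuan, T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.
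- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, D. J. Foster. Correcting the mythos of KL-regularization. ICLR, 2025. arXiv:2407.13399.
- K. Ji, Q. Di, H. Zhao, Q. Zhao, Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.
- T. Joachims, A. Swaminathan, M. de Rijke. Deep learning with logged bandit feedback. ICLR, 2018.
- Z. Liu et al. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. NeurIPS, 2024.
- S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.
- J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
- N. Sachdeva, Y. Su, T. Joachims. Off-policy bandits with deficient support. KDD, 2020.
- O. Sakhi, A. Arzhantsev, I. Aouali, F. Vasile. Off-policy learning to reason works because it is more pessimistic than you think. arXiv:2605.28150, 2026.
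- Y. Song, G. Swamy, A. Singh, J. A. Bagnell, W. Sun. The importance of online data: Understanding preference fine-tuning via coverage. NeurIPS, 2024.
- Y. Tang, T. Cohen, D. W. Zhang, M. Valko, R. Munos. RL-finetuning LLMs from on- and off-policy data with a single algorithm. arXiv:2503.19612, 2025.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Q. Zhao, K. Ji, H. Zhao, T. Zhang, Q. Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. ICLR, 2026. arXiv:2502.06051.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $r_\pi(x)$ | regret at a prompt, $\beta\,\mathrm{KL}(\pi\Vert\pi^*)\in[0,2B]$ |
| $\Delta_\pi(x)$ | triangular discrimination, $\sum_\tau(\pi-\pi^*)^2/(\pi+\pi^*)\in[0,2]$ |
| $v^\kappa_\pi(x)$ | truncated variance, $\min_{\lvert c\rvert\le2B/\beta}\mathbb E_\mu\min\{(g_\pi-c)^2,\kappa^2\}$ |
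| $L_\pi$ | excess loss, $\mathcal E_D(\pi)-\mathcal E_D(\pi^*)$ |
| $\lambda$ | $2\beta\delta$ |

The operators $\mathbb E_\mu$, $\mathbb E_{\pi^*}$ and $\mathrm{Var}_\mu$ are conditional on the prompt. For a family $F_\pi(x)$, write $\bar F_\pi=\frac1n\sum_iF_\pi(x_i)$. Once a data-dependent policy $\tilde\pi\in\Pi$ is fixed, write $\langle F\rangle=\mathbb E\bar F_{\tilde\pi}$.

## B Related Work

**Weight-free objectives.** The variance loss appears in Tang et al. (2025), and the constant shift in Arnal et al. (2025). Cao et al. (2026) prove pessimism through a minimax argument adapted from Liu et al. (2024). Sakhi et al. (2026) describe the population targets of shifted objectives. The closest negative result is that of Huang et al. (2025, Appendix A.1) on DPO with an SFT term. Song et al. (2024) study the benefit of unlabeled on-policy samples, which our learners do not have.

**Importance weights and missing mass.** Bottou et al. (2013) use the mean clipped weight to measure unexplored mass. Joachims et al. (2018) and Sachdeva et al. (2020) shift the reward inside an importance-weighted objective, and the latter interpret this as a support constraint. Objective (5) uses the same device but learns from rewards through the unweighted variance loss.

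**Fast rates.** Zhao et al. (2026) treat general reward classes, and Ji et al. (2026) treat the tabular case. Both take the reference policy as the behavior policy.

**Techniques.** Lemma C.1(c) is a small-ball argument in the sense of Mendelson (2015). The lower bounds use Assouad's method and Pinsker's inequality (see Tsybakov, 2009). Hiding a random labeling in a large set follows the spirit of Robins and Ritov (1997), who showed that propensities can be indispensable for estimating a mean.

## C Technical Lemmas

**Lemma C.1.** *Let $\tilde\pi\in\Pi$ depend arbitrarily on the data.*

*(a) $\mathbb E\,\mathrm{Reg}(\tilde\pi)\le2\langle r\rangle+4Bd/n$.*

*(b) Suppose each $f_\pi(x,\tau)$ takes values in an interval of length $M$, and $0<t\le1/M$. Then*

$$\mathbb E\,\hat{\mathbb E}f_{\tilde\pi}\le\langle\mathbb E_\mu f+t\,\mathrm{Var}_\mu f\rangle+\frac d{tN}.$$

*(c) For every $\kappa>0$,*

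$$\frac{\beta^2}{24}\langle v^\kappa\rangle\le\mathbb EL_{\tilde\pi}+\Big(4\sigma^2+\frac{\beta^2\kappa^2}4\Big)\frac dN.$$

*Proof.* If $\mathbb Ee^{Z_\pi}\le1$ for each $\pi$, Jensen's inequality gives

$$\mathbb EZ_{\tilde\pi}\le\log\sum_\pi\mathbb Ee^{Z_\pi}\le d.\tag{6}$$

Also, for $X\in[0,1]$ we have $e^{-X}\le1-X/2$, and hence $\mathbb Ee^{\mathbb EX/2-X}\le1$.

(a) Apply (6) to $Z_\pi=\frac n{2B}\big(\frac12\mathrm{Reg}(\pi)-\bar r_\pi\big)$.

(b) Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E_\mu e^{t(f-\mathbb E_\mu f)}\le e^{t^2\mathrm{Var}_\mu f}$. Apply (6) to the sum over rollouts of $t(f_\pi-\mathbb E_\mu f_\pi)-t^2\mathrm{Var}_\mu f_\pi$.

(c) Let $g^\circ_{ij}$ be $g_\pi(\tau_{ij})$ minus its mean over $j$, and let $Q_\pi=\sum_{ij}(g_{ij}^\circ)^2$. By (1),

$$NL_\pi=\beta^2Q_\pi-2\beta\sum_{ij}g^\circ_{ij}\xi_{ij}.$$

For $\sigma>0$, the noise condition shows that $Z_\pi=(\beta^2Q_\pi/2-NL_\pi)/(4\sigma^2)$ satisfies $\mathbb Ee^{Z_\pi}\le1$. Therefore

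$$\tfrac12\beta^2\,\mathbb EQ_{\tilde\pi}\le N\,\mathbb EL_{\tilde\pi}+4\sigma^2d,\tag{7}$$

which is also immediate for $\sigma=0$.

Next, choose $\lfloor m/2\rfloor\ge m/3$ disjoint pairs in each group. For a pair $(\tau,\tau')$, let

$$X=\min\{(g_\pi(\tau)-g_\pi(\tau'))^2/\kappa^2,\,1\}.$$

Then $Q_\pi\ge\frac{\kappa^2}2\sum X$. Given the prompts, these variables are independent, and conditioning on $\tau'$ shows that $\mathbb E[X\mid x_i]\ge v_\pi^\kappa(x_i)/\kappa^2$. Applying (6) to $\sum(\mathbb E[X\mid x_i]/2-X)$ gives

$$\mathbb EQ_{\tilde\pi}\ge\frac N{12}\langle v^\kappa\rangle-\frac{\kappa^2d}2.$$

Combine this with (7). ∎

**Lemma C.2.** *At every prompt, for every $\pi\in\Pi$ and $\gamma>0$:*

*(a) $r_\pi\le4B\Delta_\pi$.*

*(b) $\Delta_\pi\le\frac C2v_\pi^\kappa+4(u_\pi+u_{\pi^*})$ for $\kappa=4$.*

*(c) $r_\pi\le\gamma\Delta_\pi+\frac{2C\beta^2}\gamma v^\kappa_\pi+4B(u_\pi+u_{\pi^*})$ for $\kappa^2=4B\gamma/\beta^2$.*

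*Proof.* Write $g=g_\pi$ and $T=\tanh(g/2)=(\pi-\pi^*)/(\pi+\pi^*)$. Then $\sum(\pi+\pi^*)T=0$ and $\sum(\pi+\pi^*)T^2=\Delta_\pi$. Adding $\beta\,\mathrm{KL}(\pi^*\|\pi)\ge0$ to $r_\pi$ gives, for every constant $c$,

$$r_\pi\le\beta\sum(\pi-\pi^*)g=\beta\sum(\pi+\pi^*)T\,(g-c).\tag{8}$$

For any function $0\le F\le M$, the definition of uncovered mass gives

$$\sum(\pi+\pi^*)F\le2C\,\mathbb E_\mu F+M(u_\pi+u_{\pi^*}).\tag{9}$$

(a) For $y>0$ we have $y\coth y=y+2y/(e^{2y}-1)\le y+1$. Hence $\beta|g|\le\beta(2+|g|)|T|\le4B|T|$. Use (8) with $c=0$.

(b) Let $c$ attain $v^\kappa_\pi$. Since $\sum(\pi+\pi^*)T=0$,

$$\Delta_\pi\le\sum(\pi+\pi^*)\big(T-\tanh(c/2)\big)^2\le\sum(\pi+\pi^*)\,\tfrac14\min\{(g-c)^2,16\}.$$

Apply (9).

(c) Let $c$ attain $v_\pi^\kappa$. We have $|T|\le1$ and $\beta|g-c|\le4B$. Together with the AM–GM inequality, this gives

$$\beta T(g-c)\le\gamma T^2+\min\{\beta^2(g-c)^2/\gamma,\,4B\}.$$

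Apply (8) and then (9). ∎

**Hard instances.** All three lower bounds use the following form. Prompts $1,\dots,d$ each have probability $\rho_0\le1/d$. Any remaining probability goes to a prompt at which all policies agree. Let $\Theta=\{\pm1\}^d$.

Independently at each prompt $x$, draw a uniform sign $b$ and then distributions $P_+,P_-,\mu$, which may be random. Set

$$\pi_\theta(\cdot\mid x)=P_{\theta_x},\qquad R^*=\beta\log(P_b/\pi_{\rm ref}).$$

Then $\pi^*(\cdot\mid x)=P_b$, so $\pi^*\in\Pi$. The noise is $\mathcal N(0,\sigma^2)$. The *view at $x$* consists of the prompt sequence and everything the learner receives about rollouts at $x$.

Put $\eta=e^{-B/\beta}$, so that $\eta\le\min\{\varepsilon,e^{-2}\}$ by (4). If an event has probability $p$ under $P$ and $p\eta$ under $P'$, data processing and $(1-p)\log(1-p)\ge-p$ give

$$\beta\,\mathrm{KL}(P\|P')\ge\beta p\,(B/\beta-1)\ge Bp/2.\tag{10}$$

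**Lemma C.3.** *Suppose that always $\beta\,\mathrm{KL}(P_{-b}\|P_b)\ge r_0$. Suppose also that the laws of the view at each $x$, given $b=+1$ and given $b=-1$, are within total variation $1/2$. Then every learner has expected regret at least $d\rho_0r_0/4$ on some instance.*

*Proof.* Given the prompt sequence, observations at other prompts are independent of the sign and the view at $x$. So the learner gets that sign wrong with probability at least $(1-\frac12)/2=\frac14$. Summing over prompts bounds the regret averaged over instances, and some instance attains at least the average. ∎

**Lemma C.4.** *Given $b$, let $\ell:[Z]\to\{\pm1\}$ be a uniformly random labeling with prescribed class sizes, both at least $16N^2$. Suppose $P_\pm$, $\pi_{\rm ref}$ and $\mu$ depend on a first token $z\in[Z]$ only through $\ell(z)$. Form the reduced view by replacing each such token with its label. Then the total variation between the two laws of the view exceeds that between the two laws of the reduced view by at most $1/8$.*

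*Proof.* Given $b$, the reduced view is independent of $\ell$. Given both, the tokens are independent and uniform in their classes, so two of them coincide with probability at most $1/16$. If none coincide, then after averaging over $\ell$ they form a uniform list of distinct elements of $[Z]$. For either sign, the view is thus within $1/16$ of one generated from the reduced view by a procedure that does not depend on $b$. ∎

## D Proofs from Section 3

### D.1 Proof of Proposition 2

Take $H=1$, tokens $\{0,+1,-1\}$, and $p\le1/4$. For $\theta=\pm1$, set

$$P_\theta(\theta)=p,\qquad P_\theta(-\theta)=p\eta,\qquad\pi_{\rm ref}(\pm1)=p,\qquad\mu(\pm1)=p/C.$$

Each distribution puts its remaining mass on $0$. The ratios $P_\theta/\pi_{\rm ref}$ lie in $[\eta,2]$, so Assumption 1 holds. Since $\mu(0)\ge3/4$, we have $P_b\le C\mu$. By (10), we may take $r_0=Bp/2$.

Rollouts equal to $0$ carry no information about $b$. The total variation is therefore at most the probability of logging a nonzero token at $x$. We make two choices.

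- With $\rho_0=1/d$ and $p=\varepsilon/4$, this probability is at most $2pN/(Cd)=1/2$. Lemma C.3 gives $B\varepsilon/32$.
- With $\rho_0=1/(2n)$ and $p=1/4$, it is at most $n\rho_0=1/2$. Lemma C.3 gives $Bd/(64n)$.

The larger of these two bounds is at least their average. ∎

### D.2 Proof of Theorem 1

Since $\mathfrak M_{\rm free}\ge\mathfrak M_{\rm wt}$, the lower bounds follow from Proposition 2 and Theorems 4 and 7. The weighted upper bound is Theorem 6 with $U=0$.

For the weight-free upper bound, apply Theorem 3 to pairwise AsymRE with $\delta=(\sigma\sqrt\varepsilon+\beta\varepsilon)/C$. This gives $O(B(d/n+\varepsilon+\sigma\sqrt\varepsilon/\beta))$. When $\nu=1$, use $\mathrm{Reg}\le2B$ instead. ∎

## E Proofs from Section 4

### E.1 Proof of Theorem 3

Both choices of $\psi$ are 1-Lipschitz. On $[-2B/\beta,2B/\beta]$, each takes values in an interval of length $M=4K\ge4$. Both also satisfy

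$$\mathbb E_{\pi^*}\psi(g_\pi)\le-\Delta_\pi/2.\tag{11}$$

For the identity, $\log y\le2(\sqrt y-1)$ gives $\mathbb E_{\pi^*}g_\pi\le-\sum(\sqrt\pi-\sqrt{\pi^*})^2\le-\Delta_\pi/2$. For the other choice, with $T$ as in Lemma C.2, we have $2\sum\pi^*T=\sum(\pi^*-\pi)T=-\Delta_\pi$.

Set $\kappa^2=96CM\lambda/\beta^2$. If $\kappa>M$, then $C\delta/\beta>1/48$ and the theorem follows from $\mathrm{Reg}\le2B$. So assume $\kappa\le M$.

**Step 1: change of measure.** Fix a prompt and a policy $\pi$, and let $c$ attain $v=v_\pi^\kappa$. Put $F=|\psi(g_\pi)-\psi(c)|$ and $y=\min\{|g_\pi-c|,\kappa\}$, so that $\mathbb E_\mu y^2=v$. Considering separately whether $|g_\pi-c|\le\kappa$ shows that

$$F\le y+My^2/\kappa^2,\qquad F^2\le M^2y^2/\kappa^2.$$

Let $w=\min\{w_{\pi^*},C\}$. Then $1+w\le2C$ and $\mathbb E_\mu(1+w)^2\le4C$. By Cauchy–Schwarz,

$$\mathbb E_\mu\psi(g_\pi)-\mathbb E_{\pi^*}\psi(g_\pi)\le\mathbb E_\mu[(1+w)F]+Mu_{\pi^*}\le2\sqrt{Cv}+\frac{2CMv}{\kappa^2}+Mu_{\pi^*}.$$

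Now use (11), together with $2\sqrt{Cv}\le\kappa^2/M+CMv/\kappa^2$ and $\mathrm{Var}_\mu\psi(g_\pi)\le M^2v/\kappa^2$. Since $4CM/\kappa^2=\beta^2/(24\lambda)$, we obtain

$$\mathbb E_\mu\psi(g_\pi)+\frac{\mathrm{Var}_\mu\psi(g_\pi)}M\le-\frac{\Delta_\pi}2+\frac{\kappa^2}M+\frac{\beta^2}{24\lambda}v+Mu_{\pi^*}.\tag{12}$$

**Step 2: concentration.** Define

$$W=\max_{\pi\in\Pi}\big\{\tfrac12\bar\Delta_\pi-\Lambda(\pi,\pi^*)\big\},\qquad\text{where }\ \Lambda(\pi,\pi^*)=L_\pi/\lambda-\hat{\mathbb E}\psi(g_\pi).$$

Let $\tilde\pi$ attain the maximum. Apply Lemma C.1(b) with $t=1/M$, then (12), then Lemma C.1(c). This gives

$$\mathbb EW\le\frac{\kappa^2}M+MU+\frac{Md}N+\Big(4\sigma^2+\frac{\beta^2\kappa^2}4\Big)\frac d{\lambda N}\le\frac{192C\delta}\beta+\frac{2\sigma^2d}{\beta\delta N}+25M\varepsilon+MU.$$

**Step 3: the selected policy.** The definition of $\hat\pi$ and the antisymmetry of $\Lambda$ give

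$$\Lambda(\hat\pi,\pi^*)\le\max_\pi\Lambda(\pi^*,\pi)=\max_\pi\{-\Lambda(\pi,\pi^*)\}\le W.$$

Hence $\bar\Delta_{\hat\pi}\le4W$. Lemmas C.2(a) and C.1(a) yield $\mathbb E\,\mathrm{Reg}(\hat\pi)\le32B\,\mathbb EW+4Bd/n$. ∎

### E.2 Proof of Theorem 4

We may assume $\sigma>0$. Let $\rho_0=1/d$ and $p=\nu/8$. Choose integers $Z'$ and $Z$ with $16N^2\le Z'\le\eta Z$. A uniformly random set of $Z'$ tokens in $[Z]$ receives the label $-b$, and the other tokens receive the label $b$.

**Construction.** Under $P_+$, $P_-$ and $\pi_{\rm ref}$, the first token is $0$ with probability $1/2$ and is otherwise uniform on $[Z]$. Under $\mu$, each label class has total probability $1/(2C)$, spread uniformly, and the remaining mass is on $0$.

The second token is *keep* or *exit*. After $0$, every policy keeps. After $z\in[Z]$, the exit probabilities are as follows.

| $P_\theta$, if $\ell(z)=\theta$ | $P_\theta$, if $\ell(z)=-\theta$ | $\pi_{\rm ref}$ | $\mu$ |
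|---|---|---|---|
| $p\eta$ | $p$ | $p$ | $p\eta$ |

**Assumptions.** The ratios $P_\theta/\pi_{\rm ref}$ lie in $[\eta,2]$. To check $P_b\le C\mu$, consider three cases.

- At token $0$, we have $1/2\le C-1=C\mu(0)$.
- At label $b$, the first-token ratio is at most $C$, and the second-token laws agree.
- At label $-b$, the first-token ratio is $CZ'/Z\le C\eta$, and the second-token ratio is at most $1/\eta$.

**Regret.** Under $P_{-b}$, the first token has label $b$ with probability at least $1/4$. The chain rule and (10) give $r_0=Bp/8$.

**Indistinguishability.** The law of the logged labels and second tokens does not depend on $b$. Every policy probability shown to the learner is a fixed function of them, including the next-token distributions at logged prefixes. Only the rewards can therefore distinguish the reduced views.

Let $k$ be the number of rollouts at $x$ whose first token lies in $[Z]$. Then $\mathbb Ek=N/(Cd)=1/\varepsilon$. An exit is logged with probability at most $p\eta/\varepsilon\le1/8$.

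If no exit is logged, each of these $k$ rewards has mean

$$\mathbf 1\{\ell(z)=b\}\;\beta\log\frac{1-p\eta}{1-p}\ \in[0,2\beta p],$$

and all other rewards at $x$ have mean zero. The two mean vectors differ by at most $2\beta p\sqrt k$ in Euclidean norm. By Pinsker's inequality, the conditional total variation is at most $\beta p\sqrt k/\sigma$. Its expectation is at most $\beta p/(\sigma\sqrt\varepsilon)\le1/8$.

By Lemma C.4, the views are within $3/8$. Lemma C.3 gives regret at least $Bp/32=B\nu/256$. ∎

**Arithmetic mixtures.** Round the output mixture at $x$ to its heavier sign. The same testing bound shows that the wrong sign has weight at least $1/2$ with probability at least $1/4$. The exit probability at label $b$ is then some $p'\ge p/2$. As in (10), the KL divergence after such a prefix is at least

$$p'\Big(\log\frac{p'}{p\eta}-1\Big)\ge\frac p2\Big(\frac B\beta-1-\log2\Big)\ge\frac{Bp}{14\beta}.$$

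The regret is again at least a constant times $B\nu$.

## F Proofs from Section 5

### F.1 Proof of Proposition 5

By (1), $A_{\pi^*}^{ij}$ has mean zero given the rollouts, so only the shift contributes. Fix $x$ in the support of $\rho$. For a prefix $y$, let $S(y)$ be the sum of $\mu(\tau)\delta_{\pi^*}(\tau)$ over trajectories that extend $y$.

The component of the expected update for the logit of token $a$ after $y$ is proportional to $S(ya)-\pi^*(a\mid y)S(y)$. If all components vanish, iterating along a trajectory gives $S(\tau)=S(\emptyset)\pi^*(\tau)$. Conversely, if $S(\tau)=c(x)\pi^*(\tau)$, summing gives $S(y)=c(x)\pi^*(y)$ for every prefix, so all components vanish. ∎

### F.2 Proof of Theorem 6

Put $s=\sigma+\beta$ and $\gamma=\max\{\beta,\sigma\sqrt\varepsilon\}$, so that $\lambda=s\gamma/C$. Since $\nu=\sigma\sqrt\varepsilon/\gamma$,

$$\varepsilon':=s\varepsilon/\gamma\le\nu\sqrt\varepsilon+\varepsilon.$$

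All brackets $\langle\cdot\rangle$ refer to $\hat\pi$. Define

$$G=\mathbb EL_{\hat\pi}+4s^2d/N,\qquad X=G/\lambda+\langle u\rangle+U.$$

**Step 1: $X$ controls the distance to $\pi^*$.** Lemma C.1(c) with $\kappa=4$ gives $\langle v^\kappa\rangle\le24G/\beta^2$. In particular, $G\ge0$. Lemma C.2(b) and $s\gamma\ge\beta^2$ then give

$$\langle\Delta\rangle\le\frac{12CG}{\beta^2}+4(\langle u\rangle+U)\le\frac{12s\gamma}{\beta^2}X.\tag{13}$$

**Step 2: the basic inequality.** Let $f_\pi=\min\{w_\pi,C\}-\min\{w_{\pi^*},C\}$, which lies in $[-C,C]$. We have $\mathbb E_\mu f_\pi=u_{\pi^*}-u_\pi$. Moreover,

$$f_\pi^2\le4C(\sqrt{w_\pi}-\sqrt{w_{\pi^*}})^2\le4C\,\frac{(w_\pi-w_{\pi^*})^2}{w_\pi+w_{\pi^*}},$$

so $\mathrm{Var}_\mu f_\pi\le4C\Delta_\pi$.

Since $\hat\pi$ minimizes (5), we have $L_{\hat\pi}\le\lambda\hat{\mathbb E}f_{\hat\pi}$. Apply Lemma C.1(b) with parameter $t/C$, where $0<t\le1/2$. Using $4s^2d/(\lambda N)=4\varepsilon'$, we get

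$$X\le2U+4\varepsilon'+4t\langle\Delta\rangle+\varepsilon/t.\tag{14}$$

There are two cases.

- If $\gamma=\beta$, take $t=\beta/(96s)$. Then (13) and (14) give $X\le2U+100\varepsilon'+X/2$. Also, (13) gives $\gamma\langle\Delta\rangle\le12sX$.
- If $\gamma=\sigma\sqrt\varepsilon$, then $\sqrt\varepsilon\le\varepsilon'$. Take $t=\sqrt\varepsilon/2$ and use $\Delta\le2$. This gives $X\le2U+10\varepsilon'$ and $\gamma\langle\Delta\rangle\le2s\varepsilon'$.

In both cases,

$$X\lesssim U+\varepsilon',\qquad\gamma\langle\Delta\rangle\lesssim s\,(U+\varepsilon').\tag{15}$$

**Step 3: regret.** Now take $\kappa^2=4B\gamma/\beta^2$. Lemma C.1(c) gives $\langle v^\kappa\rangle\le24(G+B\gamma d/N)/\beta^2$. Substitute this into Lemma C.2(c) and use $CG/\gamma=sG/\lambda\le sX$. This gives

$$\langle r\rangle\le\gamma\langle\Delta\rangle+48sX+48B\varepsilon+4BX.$$

By (15) and $s\le2B$, we have $\langle r\rangle\lesssim B(U+\varepsilon'+\varepsilon)$. Lemma C.1(a) completes the proof. ∎

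### F.3 Proof of Theorem 7

We may assume $\sigma>0$. Let $\rho_0=1/d$ and $h=\nu/8$. Choose a rational $a\in[\sqrt\varepsilon/16,\sqrt\varepsilon/8]$, and set $p=ah/(1-\eta)\le1/32$. Choose $Z$ so that $(1\pm a)Z/2$ are integers of size at least $16N^2$. Let $\ell$ be a uniformly random labeling of $[Z]$ whose average is $ab$.

**Construction.** Take $H=1$ and the following distributions.

| | $z\in[Z]$ | exit | $0$ |
|---|---|---|---|
| $P_\theta$ | $\dfrac{1+h\theta\ell(z)}{2Z}$ | $p\eta$ if $\theta=b$, otherwise $p$ | $\dfrac{1-ah}2-p\eta$ |
| $\pi_{\rm ref}$ | $\dfrac1{2Z}$ | $p$ | $\dfrac12-p$ |
| $\mu$ | $\dfrac1{CZ}$ | $\dfrac{p\eta}C$ | $1-\dfrac{1+p\eta}C$ |

Both $P_+$ and $P_-$ sum to one, because $P_\theta([Z])=(1+ah\theta b)/2$ and $p(1-\eta)=ah$. The ratios $P_\theta/\pi_{\rm ref}$ lie in $[\eta,2]$. Since $\mu(0)\ge1/4$, the table gives $P_b\le C\mu$. The policy $\mu$ depends on neither $b$ nor $\ell$, so revealing it gives no information.

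**Regret.** Applying (10) to the exit token gives $r_0=Bp/2\ge B\nu\sqrt\varepsilon/256$.

**Indistinguishability.** Condition on which rollouts at $x$ equal $0$, exit, or lie in $[Z]$. The law of this pattern does not depend on $b$. An exit is logged with probability at most $p\eta/\varepsilon\le1/32$, and rollouts equal to $0$ carry no information.

Let $k$ be the number of rollouts at $x$ in $[Z]$, so that $\mathbb Ek=1/\varepsilon$. In the reduced view, each supplies an independent label $\ell$ with mean $ab$ and a reward with law $\mathcal N(\beta\log(1+hb\ell),\sigma^2)$. The policy probabilities shown are fixed functions of the label.

For $0\le y\le1/8$ we have $\log\frac{1+y}{1-y}\le3y$. The KL divergence between the two signs for one such rollout is therefore

$$a\log\frac{1+a}{1-a}+\frac{\beta^2}{2\sigma^2}\log^2\frac{1+h}{1-h}\le3a^2+\frac{9\beta^2h^2}{2\sigma^2}\le\frac\varepsilon8.$$

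By Pinsker's inequality, these rollouts contribute at most $\mathbb E\sqrt{k\varepsilon/16}\le1/4$ to the total variation. By Lemma C.4, the views are within $\frac14+\frac1{32}+\frac18<\frac12$. Lemma C.3 gives $\mathfrak M_{\rm wt}\ge B\nu\sqrt\varepsilon/1024$. ∎
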